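\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,times}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\Large Stable quantum compressed sensing with arbitrary tight frames:\\
a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which tight frames of observables allow low-rank quantum states to be reconstructed stably from few randomly chosen expectation values. Ohliger, Nesme, Gross, Liu and Eisert showed that it suffices for the observables to have small operator norm. We replace this hypothesis by a much weaker incoherence property and prove that the new property is necessary as well as sufficient. For every tight frame and every rank, it determines the number of settings needed for a constant level of stability up to a factor $O(\log^2 n)$, where $n$ is the dimension. In particular, whenever each state can be stably reconstructed on its own, a slightly larger sample stably reconstructs all of them at once. As applications, we show that $O(rn\log^2 n)$ settings recover all states of rank $r$ from a two-outcome projective measurement of arbitrary rank rotated by a unitary $3$-design, and we classify the tensor powers of a local frame that are efficient and stable.
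\end{abstract}

\section{Introduction}

A density matrix in dimension $n$ has $n^2-1$ parameters, but one of rank $r$ has only $O(rn)$. Quantum compressed sensing exploits this gap: one measures a small random selection of observables and looks for the matrix of least trace norm that fits the data \cite{GLFBE,Gross}. Since an experiment usually dictates the available observables, one would like to know for which families of them the method works.

Ohliger \emph{et al.}\ \cite{source} posed this question for \emph{tight frames}, that is, for random observables $w$ with isotropic second moments. Their central hypothesis is the ``Fourier-type'' bound $\|w\|^2\le\nu/n$ on the operator norm. If it fails only with very small probability, then $O(\nu rn\,\polylog(n))$ settings reconstruct any fixed state of rank $r$ \cite[Theorem 2]{source}. If it never fails, then $O(\nu rn\log^6n)$ settings reconstruct all such states simultaneously, and stably under noise \cite[Theorem 5]{source}. This \emph{universal} guarantee extends a theorem of Liu \cite{Liu}, whose bound is still the one quoted in a recent review \cite{review}.

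Small operator norm is far from necessary. Rank-one observables are as far from Fourier type as possible, yet they work when drawn from a $4$-design \cite{KRT,HuangLi}. With $O(r^3n\log n)$ settings they also work when drawn from a Clifford orbit or a $3$-design \cite{KZG,Gilles}. These results rest on small-ball estimates, which degenerate for Pauli matrices. On the negative side, Krahmer and St\"oger \cite{KS} proved that sampling matrix entries amplifies noise by a dimension-dependent factor. To our knowledge, no criterion covering all tight frames has been given.

The present article gives one. Its results are the following.
\begin{enumerate}
\item We define when an observable is \emph{incoherent relative to a direction} in matrix space. Universal stable reconstruction holds with $O(\nu rn\log^2n)$ settings as soon as, in every relevant direction, such observables carry a constant share of the frame's weight. The observables in question may change with the direction, and nothing is assumed about the others. This strengthens both of the theorems of Ref.~\cite{source} quoted above. The factor $\log^2n$ cannot be lowered.

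\item We prove a \emph{converse} for every tight frame and every state. If the share is small in one relevant direction, then reconstruction from $m\ll\nu rn$ settings is unstable.

\item It follows that \emph{universality is automatic}. If $m_0$ settings stably reconstruct each state with probability $1/2$, then $O(m_0\log n\log(m_0n))$ settings stably reconstruct all states at once. This statement has no incoherence hypothesis at all.

\item We apply the criterion to projectors of any rank rotated by a unitary $3$-design, and to product measurements.
\end{enumerate}

The proof of sufficiency builds on the entropic descent of Burstein, Iosevich and Krause \cite{BIK}. They use one relative-entropy potential across all amplitude levels, and count the resulting records on a double sample, to improve the bound of Haviv and Regev \cite{HR} for sparse vectors and orthogonal transforms with bounded entries. We follow this scheme. Our updates are matrix multiplicative weights \cite{TRW}, as used in the online learning of quantum states \cite{ACHKN}, with a second-order correction of a kind known from Ref.~\cite{SL}. What is new here is the incoherence property, the lifting and the test that make the descent work for unbounded observables, and the converse.

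Section~\ref{sec:setting} introduces the criterion and states the main theorem. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}. Section~\ref{sec:app} contains the applications.

\section{Stable quantum compressed sensing}
\label{sec:setting}

Let $n\ge2$, and let $\HH_n$ be the real space of Hermitian $n\times n$ matrices with scalar product $(X,Y)=\Tr(XY)$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and $|X|$ for $(X^2)^{1/2}$. On vectors, $\|\cdot\|_2$ is the Euclidean norm. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\subsection{Measurements and tight frames}

\begin{definition}[Tight frame]
A random matrix $w\in\HH_n$ is a tight frame if
\begin{equation}
\label{eq:frame}
n^2\,\EE\,(w,X)^2=\|X\|_2^2\qquad\text{for all }X\in\HH_n .
\end{equation}
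\end{definition}

This is the notion of Ref.~\cite{source}. The individual observables need not be normalized or bounded. Given independent copies $w_1,\dots,w_m$, we put
\begin{equation}
\A(X)=\frac{n}{\sqrt m}\,\bigl((w_i,X)\bigr)_{i=1}^m .
\end{equation}
For data $y$ with $\|y-\A(\rho)\|_2\le\eta$, the estimate $\sigma^*$ of the state $\rho$ is any solution of
\begin{equation}
\label{eq:program}
\min_{\sigma\in\HH_n}\|\sigma\|_1\quad\text{subject to}\quad\|\A(\sigma)-y\|_2\le\eta .
\end{equation}

\subsection{Stability of the solution to (\ref{eq:program})}

\begin{definition}[Stability constant]
The stability constant $s(\rho)$ of a state $\rho$ is the largest number such that
\begin{equation}
\|\A(\sigma-\rho)\|_2^2\ge s(\rho)\,\|\sigma-\rho\|_2^2
\qquad\text{for all }\sigma\in\HH_n\text{ with }\|\sigma\|_1\le1 .
\end{equation}
\end{definition}

This random variable is the square of the minimum conic singular value, the usual measure of stability in convex recovery \cite{CRPW,KS}. If it is positive, then $\|\sigma^*-\rho\|_2\le2\eta/\sqrt{s(\rho)}$, and noiseless reconstruction is exact.

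For a projector $P$ of rank $r$, let $P^\perp=\id-P$ and
\begin{equation}
h_P(X)=\Tr(PX)+\|P^\perp XP^\perp\|_1 .
\end{equation}
The function $h_P$ is subadditive and positively homogeneous. The pinching inequality \cite{Bhatia} gives $h_P(X)\le\|X\|_1$. Since $X-P^\perp XP^\perp$ has rank at most $2r$ and $|\Tr(PX)|\le\sqrt r\|X\|_2$, we also have
\begin{equation}
\label{eq:cone}
\|X\|_1\le(1+\sqrt2)\sqrt r\,\|X\|_2+h_P(X).
\end{equation}
If $\rho$ has rank $r$ and support projector $P$, we define
\begin{equation}
\D(\rho)=\{X:\|X\|_2=1,\ h_P(X)\le0\},\qquad
\K_r=\{X:\|X\|_2=1,\ \|X\|_1\le3\sqrt r\}.
\end{equation}

\begin{lemma}[Descent directions]
\label{lem:descent}
For a state $\rho$ of rank $r$, one has $\D(\rho)\subset\K_r$ and $s(\rho)=\min_{X\in\D(\rho)}\|\A(X)\|_2^2$.
\end{lemma}

Proof: The inclusion follows from (\ref{eq:cone}). The subgradients of the trace norm at $\rho$ are the matrices $P+P^\perp VP^\perp$ with $V\in\HH_n$, $\|V\|\le1$. Hence $h_P$ is the one-sided directional derivative of the trace norm at $\rho$. By convexity, $\|\sigma\|_1\le1$ implies $h_P(\sigma-\rho)\le0$, so $s(\rho)$ is at least the stated minimum. Conversely, for $X\in\D(\rho)$ and $t>0$ we have $h_P(X-tP)<0$. Thus $\|\rho+t'(X-tP)\|_1<1$ for small $t'>0$, and $\|\A(X-tP)\|_2^2\ge s(\rho)\|X-tP\|_2^2$. Now let $t\to0$. \qed

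\medskip
By pinching, $h_P\le h_{P'}$ whenever $P'\le P$. A lower bound on $s$ for all states of rank $r$ therefore holds for all states of smaller rank as well.

\subsection{A necessary and sufficient condition for efficiency}

Fix a rank $1\le r\le n$ and a number $\nu>0$.

\begin{definition}[Relative incoherence]
\label{def:inc}
For $X\in\K_r$ let $B_X=\min(\sqrt r\,|X|,1)$, the minimum being applied to the eigenvalues. For $w\in\HH_n$ let $F_{w,X}$ be the spectral projector of $w$ for the eigenvalues $z$ with $|z|\,|(w,X)|>\nu\sqrt r/n$. We call $w$ $\nu$-incoherent relative to $X$ if
\begin{equation}
\label{eq:inc}
\Tr\bigl[w^2(B_X+F_{w,X})\bigr]\le\frac{\nu r}{n}.
\end{equation}
The incoherent weights of a direction $X\in\K_r$ and of a state $\rho$ of rank $r$ are
\begin{equation}
\gamma_\nu(X)=n^2\,\EE\bigl[(w,X)^2\,\id\{\text{(\ref{eq:inc}) holds}\}\bigr],\qquad
\Gamma_\nu(\rho)=\inf_{X\in\D(\rho)}\gamma_\nu(X).
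\end{equation}
\end{definition}

Both weights lie in $[0,1]$ and are nondecreasing in $\nu$. They depend only on the distribution of a single observable. The two terms in (\ref{eq:inc}) correspond to two ways of cancelling the value $(w,X)$ by a small change of $X$: rotating the eigenvectors of $X$, or adding a piece of the large eigenspaces of $w$. The main result is that $\Gamma_\nu(\rho)$ controls $s(\rho)$ from both sides.

\begin{theorem}[Stability and incoherent weight]
\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every tight frame and all $1\le r\le n$, $\nu>0$ and $m\ge1$.
\begin{itemize}
\item[(a)] Let $0<\delta\le1$ and $u>0$. With probability at least $1-2e^{-u}$, all states $\rho$ of rank $r$ simultaneously satisfy
\begin{equation}
\label{eq:lower}
s(\rho)\ge(1-\delta)\,\Gamma_\nu(\rho)-\frac{C_0}{\delta^3}\,\frac{\nu rn}{m}\,\bigl(\log n\,\log(2m)+u\bigr).
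\end{equation}
\item[(b)] Every state $\rho$ of rank $r$ satisfies
\begin{equation}
\label{eq:upper}
\EE\sqrt{s(\rho)}\le\sqrt{\Gamma_\nu(\rho)}+C_0\sqrt{\frac{m}{\nu rn}} .
\end{equation}
\end{itemize}
\end{theorem}

Combining the two parts eliminates the incoherence property altogether.

\begin{corollary}[From single states to universal reconstruction]
\label{cor:transfer}
Take any tight frame, $m_0\ge1$ and $0<s_0\le1$. Let $\mathcal S$ be the set of states of rank $r$ for which $m_0$ observables give $s(\rho)\ge s_0$ with probability at least $1/2$. If
\begin{equation}
\label{eq:transfer}
m\ge C\,s_0^{-2}\,m_0\bigl(\log n\,\log(2m)+u\bigr),
\end{equation}
then with probability at least $1-2e^{-u}$ one sample of $m$ observables gives $s(\rho)\ge s_0/64$ for all $\rho\in\mathcal S$.
\end{corollary}

Proof: Choose $\nu$ with $\nu rn=16C_0^2m_0/s_0$. For $\rho\in\mathcal S$, part (b) with $m_0$ observables yields $\sqrt{s_0}/2\le\sqrt{\Gamma_\nu(\rho)}+\sqrt{s_0}/4$. Hence $\Gamma_\nu(\rho)\ge s_0/16$. Apply part (a) with $\delta=1/2$. By (\ref{eq:transfer}), the error term is at most $s_0/64$. \qed

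\begin{corollary}[Characterization of efficient frames]
\label{cor:char}
For a family of tight frames in growing dimension $n$ and ranks $r=r(n)$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $m=O(rn\,\polylog(n))$ and $s_0\ge1/\polylog(n)$, each state of rank $r$ has $s(\rho)\ge s_0$ with probability at least $1/2$.
\item[(ii)] For some $\nu=O(\polylog(n))$, the infimum of $\Gamma_\nu(\rho)$ over the states of rank $r$ is at least $1/\polylog(n)$.
\item[(iii)] For some $m=O(rn\,\polylog(n))$ and $s_0\ge1/\polylog(n)$, with probability at least $1/2$ all states of rank at most $r$ have $s(\rho)\ge s_0$.
\end{itemize}
The same is true with positive constants in place of the three bounds $1/\polylog(n)$.
\end{corollary}

Proof: The first step of the preceding proof shows that (i) implies (ii). Part (a) of Theorem~\ref{thm:main} shows that (ii) implies (iii), and (iii) contains (i). \qed

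\medskip
The necessity concerns \emph{stable} reconstruction. Exact reconstruction from noiseless data can hold while $s(\rho)$ is polynomially small, as happens in matrix completion \cite{KS}. We do not characterize that weaker property.

\section{Universal quantum compressed sensing}
\label{sec:suff}

In view of Lemma~\ref{lem:descent}, part (a) of Theorem~\ref{thm:main} follows from the next statement.\footnote{Events defined by the existence of some $X\in\K_r$ are projections of Borel sets. They are measurable once the probability space is completed.}

\begin{proposition}[Uniform lower bound]
\label{prop:uniform}
Let $0<\delta\le1$ and $u>0$. With probability at least $1-2e^{-u}$, all $X\in\K_r$ satisfy
\begin{equation}
\|\A(X)\|_2^2\ge(1-\delta)\gamma_\nu(X)-\frac{C}{\delta^3}\,\frac{\nu rn}{m}\bigl(\log n\,\log(2m)+u\bigr).
\end{equation}
\end{proposition}

In this section and the next we use the rescaled quantities
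\begin{equation}
a=nw,\qquad M=\nu rn .
\end{equation}
Then $\EE(a,X)^2=\|X\|_2^2$ and $\|\A(X)\|_2^2=m^{-1}\sum_i(a_i,X)^2$. For $\lambda\ge0$, let $a^{[\lambda]}$ be obtained from $a$ by keeping the eigenvalues $z$ with $|z|\lambda>M/\sqrt r$ and setting the others to zero. The norm $\|a^{[\lambda]}\|_2$ is nondecreasing in $\lambda$. Condition (\ref{eq:inc}) becomes
\begin{equation}
\label{eq:inc2}
\Tr(a^2B_X)+\bigl\|a^{[\,|(a,X)|\,]}\bigr\|_2^2\le M ,
\end{equation}
and when it holds we say that $a$ is \emph{good for $X$}.

\subsection{Lifting to a larger state space}

We first represent $X$ by a state in such a way that both terms of (\ref{eq:inc2}) control a single second moment.

\begin{lemma}[Lifting]
\label{lem:lift}
Let $N=3n^2+2$. There are states $\xi_X$ on $\mathbb C^N$, for $X\in\K_r$, and matrices $L_\lambda(a)\in\HH_N$, for $a\in\HH_n$ and $\lambda>0$, such that $L_\lambda(a)$ does not depend on $X$ and
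\begin{align}
5\Tr\bigl(\xi_XL_\lambda(a)\bigr)&=(a,X),\label{eq:L1}\\
5\Tr\bigl(\xi_XL_\lambda(a)^2\bigr)&\le\Tr(a^2B_X)+\|a^{[\lambda]}\|_2^2,\label{eq:L2}\\
\|L_\lambda(a)\|&\le\max\{M/\lambda,\ \|a^{[\lambda]}\|_2\}.\label{eq:L3}
\end{align}
\end{lemma}

Proof: Write $X=\sum_kx_k\ket k\bra k$, summing over the nonzero eigenvalues. Put $t_k=\sqrt r|x_k|$ and $q_k=\operatorname{sgn}(x_k)\lceil t_k\rceil$. For $q\in\{\pm1,\dots,\pm n\}$ let
\[
B_q=\sum_{k:\,q_k=q}\frac{t_k}{|q|}\,\ket k\bra k .
\]
Then
\begin{equation}
\label{eq:Bq}
\sum_qqB_q=\sqrt r\,X,\qquad\sum_qB_q\le B_X,\qquad
\sum_qq^2\Tr B_q\le\sum_k(t_k+t_k^2)\le4r .
\end{equation}
Let $a'=a-a^{[\lambda]}$, so that $a'^2\le a^2$ and $\sqrt r\|a'\|\le M/\lambda$. Let $x,b\in\mathbb R^{n^2}$ be the coordinate vectors of $X$ and $a^{[\lambda]}$ in a fixed orthonormal basis of $\HH_n$. Define
\begin{align*}
5\,\xi_X&=\Bigl(\bigoplus_q\frac{q^2}{r}B_q\Bigr)\oplus
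\frac12\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}\oplus(c),\\
L_\lambda(a)&=\Bigl(\bigoplus_q\frac{\sqrt r}{q}\,a'\Bigr)\oplus
\begin{pmatrix}0&b^T\\b&0\end{pmatrix}\oplus(0).
\end{align*}
The middle block of $5\xi_X$ is a rank-one projector. By (\ref{eq:Bq}), some $c\ge0$ makes $\xi_X$ a state. The blocks indexed by $q$ contribute $(a',X)$ to (\ref{eq:L1}) and $\Tr(a'^2\sum_qB_q)\le\Tr(a^2B_X)$ to (\ref{eq:L2}). In $L_\lambda(a)$ they have norm at most $M/\lambda$. The middle block of $L_\lambda(a)$ has norm $\|b\|_2$. It contributes $b^Tx=(a^{[\lambda]},X)$ to (\ref{eq:L1}) and at most $\|b\|_2^2$ to (\ref{eq:L2}). \qed

\medskip
If $(a,X)\neq0$, take $\lambda=|(a,X)|$ and use $(\Tr\xi L)^2\le\Tr\xi L^2$. This shows that
\begin{equation}
\label{eq:bounded}
(a,X)^2\le5M\qquad\text{whenever $a$ is good for $X$.}
\end{equation}

\subsection{Short descriptions of level sets}

Let $S(\xi\|\omega)=\Tr\xi(\log\xi-\log\omega)\ge0$ be the quantum relative entropy. For a state $\omega$ of full rank and a Hermitian $G$, let $\omega_G$ be the state proportional to $\exp(\log\omega+G)$.

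\begin{lemma}[One update]
\label{lem:update}
Let $\xi$ be a state, let $H$ be Hermitian with $\|H\|\le1/4$, and put $v=\Tr\omega(H-H^2)$. Then
\begin{align}
S(\xi\|\omega)-S(\xi\|\omega_{H-3H^2})&\ge\Tr\xi(H-3H^2)-v,\label{eq:up}\\
S(\xi\|\omega)-S(\xi\|\omega_{-H})&\ge v-\Tr\xi H.\label{eq:down}
\end{align}
\end{lemma}

Proof: The Golden--Thompson inequality $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for Hermitian $A,B$ \cite{Bhatia}, together with $\log z\le z-1$, gives
\[
S(\xi\|\omega)-S(\xi\|\omega_G)=\Tr\xi G-\log\Tr e^{\log\omega+G}\ge\Tr\xi G-\Tr\omega(e^G-\id).
\]
For real $|t|\le1/4$ we have $e^{-t}-1\le-(t-t^2)$, which proves (\ref{eq:down}). For such $t$, the number $z=t-t^2$ satisfies $|z|\le\frac54|t|\le\frac12$. Therefore $\log(1+z)\ge z-z^2\ge t-3t^2$. This means $e^{t-3t^2}-1\le t-t^2$, which proves (\ref{eq:up}). \qed

\medskip
Fix $0<\eps\le1/15$ and define the levels $\lambda_j=3\sqrt M\,(1-\eps)^j$ for $j\ge0$.

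\begin{lemma}[Encoding the level sets]
\label{lem:code}
Let $a_1,\dots,a_{2m}\in\HH_n$ be arbitrary. One can assign a subset of $\{1,\dots,2m\}$ to each word over an alphabet of $8m+1$ letters so that the following holds. For every $X\in\K_r$ there are integers $t_0,t_1,\ldots\ge0$ with
\begin{equation}
\label{eq:budget}
\sum_jt_j\lambda_j^2\le5M\eps^{-2}\log N,
\end{equation}
and for each $j$ there is a word of length $\ell_j=\sum_{k\le j}(t_k+1)$ whose set $I_j$ satisfies
\begin{equation}
\label{eq:sandwich}
\{i:a_i\text{ good for }X,\ |(a_i,X)|\ge\lambda_j\}\subset I_j\subset\{i:|(a_i,X)|\ge(1-5\eps)\lambda_j\}.
\end{equation}
\end{lemma}

Proof: At level $j$, associate with each signed index $(i,\pm)$ the matrix
\[
H=\pm\frac{\eps\lambda_j}{M}L_{\lambda_j}(a_i),\qquad\text{and put}\quad\theta_j=\frac{\eps\lambda_j^2}{5M}.
\]
A state $\omega$ \emph{flags} $(i,\pm)$ if $\|H\|\le1/4$ and $\Tr\omega(H-H^2)\ge(1-4\eps)\theta_j$. This test does not involve $X$.

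Given $X$, call $(i,\pm)$ \emph{heavy} if $a_i$ is good for $X$ and $\pm(a_i,X)\ge\lambda_j$. Call it \emph{light} if $\pm(a_i,X)<(1-5\eps)\lambda_j$. For a heavy index, (\ref{eq:inc2}) and the monotonicity in $\lambda$ give $\Tr(a_i^2B_X)+\|a_i^{[\lambda_j]}\|_2^2\le M$. Lemma~\ref{lem:lift} then yields
\begin{equation}
\label{eq:heavy}
\|H\|\le3\eps\le\tfrac14,\qquad\Tr\xi_XH\ge\theta_j,\qquad\Tr\xi_XH^2\le\eps\theta_j .
\end{equation}
For a light index, (\ref{eq:L1}) yields $\Tr\xi_XH<(1-5\eps)\theta_j$.

Start from $\omega=\id/N$ and treat the levels $j=0,1,\dots$ in turn, never resetting $\omega$. At level $j$, make the following moves for as long as one is available.
\begin{itemize}
\item If a heavy index is not flagged, replace $\omega$ by $\omega_{H-3H^2}$.
\item If a light index is flagged, replace $\omega$ by $\omega_{-H}$.
\end{itemize}
By Lemma~\ref{lem:update} and (\ref{eq:heavy}), a move of the first kind lowers $S(\xi_X\|\omega)$ by at least $(1-3\eps)\theta_j-(1-4\eps)\theta_j$. A move of the second kind lowers it by at least $(1-4\eps)\theta_j-(1-5\eps)\theta_j$. Both amounts equal $\eps\theta_j$. The relative entropy starts at no more than $\log N$ and stays nonnegative. So level $j$ ends after a finite number $t_j$ of moves, and $\sum_jt_j\eps\theta_j\le\log N$. This is (\ref{eq:budget}).

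Let $I_j$ be the set of all $i$ such that $(i,+)$ or $(i,-)$ is flagged at the end of level $j$. No move is then available, so (\ref{eq:sandwich}) holds. Record each move by its index, sign and kind, which takes $8m$ letters, and mark the end of each level by one more letter. The record up to the end of level $j$ has length $\ell_j$. It determines $j$ and $\omega$, and hence $I_j$, without further reference to $X$. Words that never occur in this way are assigned the empty set. \qed

\subsection{Proof of the uniform lower bound}

Put $f_X(a)=(a,X)^2\,\id\{a\text{ is good for }X\}$. Then $\EE f_X=\gamma_\nu(X)$, and $0\le f_X\le5M$ by (\ref{eq:bounded}). Draw $2m$ independent copies $a_1,\dots,a_{2m}$ of $a$. For each $i\le m$, let an independent fair coin put one of $i$ and $i+m$ into a set $\Omega$ and the other into a set $\Omega'$. The matrices indexed by $\Omega$ and by $\Omega'$ form two independent samples of size $m$. We regard the first as the measured one.

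Condition on $a_1,\dots,a_{2m}$. For a fixed set $I$ we have
\[
\EE\,(1+\eps)^{|I\cap\Omega'|}(1-\eps)^{|I\cap\Omega|}\le1,
\]
because each pair $\{i,i+m\}$ contributes an independent factor with mean $1$ or $1-\eps^2$. We apply Markov's inequality and use $\log(1+\eps)\ge\eps(1-\eps)$ and $-\log(1-\eps)\le\eps/(1-\eps)$. Except with probability $e^{-x}$, this gives
\begin{equation}
\label{eq:count}
(1-\eps)^2|I\cap\Omega'|\le|I\cap\Omega|+x/\eps .
\end{equation}
For the set assigned to a word of length $\ell\ge1$, take $x=\ell\log(18m)+u$. Since $\sum_{\ell\ge1}(8m+1)^\ell(18m)^{-\ell}\le1$, all these inequalities hold together with probability at least $1-e^{-u}$.

Assume that they do, and let $X\in\K_r$. We sum (\ref{eq:count}) over the sets $I_j$ with weights $d_j=\lambda_j^2-\lambda_{j+1}^2$, for which $\sum_{j\ge k}d_j=\lambda_k^2$. The function $z\mapsto\sum_jd_j\id\{z\ge\lambda_j\}$ is at most $z^2$ for all $z\ge0$, and at least $(1-\eps)^2z^2$ for $0\le z\le\lambda_0$. Hence (\ref{eq:sandwich}) and (\ref{eq:bounded}) give
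\[
(1-\eps)^2f_X(a_i)\le\sum_jd_j\id\{i\in I_j\}\le(1-5\eps)^{-2}(a_i,X)^2 .
\]
Moreover $\sum_jd_j=9M$, and by (\ref{eq:budget})
\[
\sum_jd_j\ell_j=\sum_k(t_k+1)\lambda_k^2\le\frac{5M\log N}{\eps^2}+\frac{9M}{\eps}\le\frac{6M\log N}{\eps^2}.
\]
We conclude that, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:two}
(1-\eps)^4\sum_{i\in\Omega'}f_X(a_i)\le(1-5\eps)^{-2}\sum_{i\in\Omega}(a_i,X)^2+R
\qquad\text{for all }X\in\K_r,
\end{equation}
where $R=6M\eps^{-3}\log N\log(18m)+9Mu/\eps$.

It remains to remove the second sample. Let $\mathcal B$ be the event that some $X\in\K_r$ satisfies
\[
(1-5\eps)^{-2}\sum_{i\in\Omega}(a_i,X)^2+R<(1-\eps)^4\bigl[(1-\eps)m\gamma_\nu(X)-3M/\eps\bigr].
\]
This event depends only on the first sample. Fix a first sample in $\mathcal B$ and such an $X$. The sum $\sum_{i\in\Omega'}f_X(a_i)$ has mean $m\gamma_\nu(X)$ and variance at most $5Mm\gamma_\nu(X)$. By Chebyshev's inequality, with probability at least $1/2$ it is at least
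\[
m\gamma_\nu(X)-\sqrt{10Mm\gamma_\nu(X)}\ge(1-\eps)m\gamma_\nu(X)-3M/\eps ,
\]
and then (\ref{eq:two}) fails. Thus $\mathcal B$ has probability at most $2e^{-u}$. Since $(1-5\eps)^2(1-\eps)^5\ge1-15\eps$, outside $\mathcal B$ we have
\[
\|\A(X)\|_2^2\ge(1-15\eps)\gamma_\nu(X)-\frac{R+3M/\eps}{m}\qquad\text{for all }X\in\K_r .
\]
Setting $\eps=\delta/15$ proves Proposition~\ref{prop:uniform}, and with it Theorem~\ref{thm:main}(a). \qed

\section{Necessity of the incoherence property}
\label{sec:nec}

We now prove Theorem~\ref{thm:main}(b). As in the instability results of Ref.~\cite{KS}, we exhibit a descent direction that the measurements hardly see. Here it is built for an arbitrary frame, by cancelling the observables that are not good one at a time.

Let $\rho$ have rank $r$ and support projector $P$, and put $\zeta=\|\A(P)\|_2/\sqrt r$. Since $-P/\sqrt r\in\D(\rho)$,
\begin{equation}
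\label{eq:zeta}
\sqrt{s(\rho)}\le\zeta,\qquad\EE\,\zeta^2=1 .
\end{equation}
This settles the case $m>M$, as we may take $C_0\ge1$. So assume $\beta:=m/M\le1$, and fix $X\in\D(\rho)$.

\subsection{Cancelling the coherent observables}

\begin{lemma}[Small corrections]
\label{lem:corr}
There is a measurable map $Z:\HH_n\to\HH_n$ such that $Z(a)=0$ if $a$ is good for $X$, and $(a,Z(a))=(a,X)$ otherwise. It can be chosen so that every sum $W$ of at most $m$ independent copies of $Z(a)$ satisfies
\begin{equation}
\label{eq:W}
\EE\|W\|_2^2\le C\beta,\qquad\EE\min\{\|W\|_1^2/r,\,1\}\le C\beta .
\end{equation}
\end{lemma}

Proof: Write $b=a^{[\,|(a,X)|\,]}$. Each nonzero eigenvalue $z$ of $b$ has $|z|\le z^2\sqrt r\,|(a,X)|/M$. Hence the positive semidefinite matrix
\[
J=\EE\left[\frac{|(a,X)|}{\|b\|_2^2}\,|b|\;\id\{b\ne0\}\right]
\]
has $\Tr J\le\sqrt r\,\EE(a,X)^2/M=\sqrt r/M$. Let $\Psi$ project onto $r$ leading eigenvectors of $J$, and put $Q=\id-\Psi$ and $B=B_X+\Psi$. These matrices are deterministic, and
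\begin{equation}
\label{eq:JB}
\|QJQ\|\le\frac{\Tr J}{r}\le\frac1{\sqrt r\,M},\qquad\|B\|\le2,\qquad\Tr B\le4r .
\end{equation}
We divide the matrices $a$ that are not good for $X$ into two classes. We set $Z=Z_1+Z_2$, where $Z_k$ vanishes outside class $k$, and write $W=W_1+W_2$ accordingly. For a sum of at most $m$ independent copies $Y_i$ of a random matrix $Y$ we shall use
\begin{equation}
\label{eq:var}
\EE\Bigl\|\sum_iY_i\Bigr\|_2^2\le m\,\EE\|Y\|_2^2+m^2\|\EE Y\|_2^2 .
\end{equation}

\emph{Class 1: $\Tr(a^2B)>M/16$.} Let $g(a)=(a,X)/\Tr(a^2B)$ on this class and $g(a)=0$ elsewhere. Put
\[
Z_1(a)=\tfrac12\,g(a)\,(aB+Ba),
\]
so that $(a,Z_1(a))=(a,X)$ on the class. The tight frame property and the Cauchy--Schwarz inequality give
\[
\|\EE\,g(a)a\|_2=\sup_{\|T\|_2=1}\EE\,g(a)(a,T)\le(\EE\,g^2)^{1/2}\le16/M .
\]
So $Y=g(a)B^{1/2}a$ has $\|\EE Y\|_2^2\le512/M^2$ and $\EE\|Y\|_2^2=\EE\,g^2\Tr(a^2B)\le16/M$. By (\ref{eq:var}), the sum $V=\sum_ig(a_i)B^{1/2}a_i$ satisfies $\EE\|V\|_2^2\le528\beta$. Since $W_1=\frac12(B^{1/2}V+V^\dagger B^{1/2})$, H\"older's inequality and (\ref{eq:JB}) give
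\begin{equation}
\label{eq:W1}
\|W_1\|_2\le\sqrt2\,\|V\|_2,\qquad\|W_1\|_1\le2\sqrt r\,\|V\|_2 .
\end{equation}

\emph{Class 2: $\Tr(a^2B)\le M/16$.} As (\ref{eq:inc2}) fails, we have $\|b\|_2^2>M/2$. Also
\[
\|a-QaQ\|_2^2\le2\Tr(a^2\Psi)\le M/8\le\|b\|_2^2/4 .
\]
Because $(a,b)=\|b\|_2^2$, it follows that $(a,QbQ)=(QaQ,b)\ge\|b\|_2^2/2$. On this class put
\[
Z_2(a)=\frac{(a,X)}{(a,QbQ)}\,QbQ ,
\]
so that again $(a,Z_2(a))=(a,X)$. The scalar factor has modulus at most $2|(a,X)|/\|b\|_2^2$. Therefore
\[
\EE\|Z_2\|_2^2\le\frac8M,\qquad\EE\|Z_2\|_1\le2\Tr J\le\frac{2\sqrt r}M,\qquad-2QJQ\le\EE Z_2\le2QJQ .
\]
The last two bounds and (\ref{eq:JB}) give $\|\EE Z_2\|_2^2\le\|\EE Z_2\|\,\|\EE Z_2\|_1\le4/M^2$. By (\ref{eq:var}) and the triangle inequality,
\begin{equation}
\label{eq:W2}
\EE\|W_2\|_2^2\le12\beta,\qquad\EE\|W_2\|_1\le2\sqrt r\,\beta .
\end{equation}

The first bound in (\ref{eq:W}) follows from (\ref{eq:W1}) and (\ref{eq:W2}). So does the second, on applying $\min\{(x+y)^2,1\}\le2x^2+2y$ with $x=\|W_1\|_1/\sqrt r$ and $y=\|W_2\|_1/\sqrt r$. \qed

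\subsection{A nearly invisible descent direction}

Let $a_1,\dots,a_m$ be the rescaled measured observables. Put $W=\sum_iZ(a_i)$ and $W^{(i)}=W-Z(a_i)$. Then
\[
(a_i,X-W)=(a_i,X)\,\id\{a_i\text{ is good for }X\}-(a_i,W^{(i)}).
\]
The matrix $W^{(i)}$ is independent of $a_i$. The tight frame property and Lemma~\ref{lem:corr} thus give $\EE(a_i,W^{(i)})^2=\EE\|W^{(i)}\|_2^2\le C\beta$. By Minkowski's inequality,
\begin{equation}
\label{eq:AXW}
\bigl(\EE\|\A(X-W)\|_2^2\bigr)^{1/2}\le\sqrt{\gamma_\nu(X)}+C\sqrt\beta .
\end{equation}

To return to the descent cone, define
\[
X'=X-W-\frac{\|W\|_1}{r}P,\qquad\Delta=\|W\|_2+\frac{\|W\|_1}{\sqrt r}.
\]
Then $h_P(X')\le h_P(X)+h_P(-W)-\|W\|_1\le0$ and $\|X'\|_2\ge1-\Delta$. Lemma~\ref{lem:descent} and (\ref{eq:zeta}) give
\[
\sqrt{s(\rho)}\le\sqrt{s(\rho)}\,\|X'\|_2+\zeta\Delta\le\|\A(X')\|_2+\zeta\Delta\le\|\A(X-W)\|_2+2\zeta\Delta .
\]
By (\ref{eq:zeta}), the resulting bound stays true with $\min\{\Delta,1\}$ in place of $\Delta$. Lemma~\ref{lem:corr} gives $\EE\min\{\Delta,1\}^2\le C\beta$. Taking expectations, and using (\ref{eq:AXW}) and the Cauchy--Schwarz inequality, we obtain
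\[
\EE\sqrt{s(\rho)}\le\sqrt{\gamma_\nu(X)}+C\sqrt\beta .
\]
The infimum over $X\in\D(\rho)$ is (\ref{eq:upper}). This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Applications}
\label{sec:app}

\subsection{Frames of Fourier type in part or in the mean}

Two hypotheses that are easy to check imply our criterion. Each is weaker than the uniform bound $\|w\|^2\le\nu/n$. Let $\tau_r(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$.

\begin{corollary}[Weak Fourier type]
\label{cor:fourier}
Suppose that a tight frame satisfies one of the following two conditions for all $X\in\HH_n$ with $\|X\|_2=1$:
\begin{align}
n^2\,\EE\bigl[(w,X)^2\,\id\{\|w\|^2\le\nu/n\}\bigr]&\ge1/2,\label{eq:part}\\
\bigl\|\,n^2\,\EE\bigl[(w,X)^2\,\|w\|\,|w|\bigr]\bigr\|&\le\nu/n.\label{eq:mean}
\end{align}
Let $m\ge C\nu rn(\log n\log(2m)+u)$. Then, with probability at least $1-2e^{-u}$, all states of rank at most $r$ have $s(\rho)\ge1/4$. On the same event, for every state $\rho$ of any rank and all data with $\|y-\A(\rho)\|_2\le\eta$,
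\begin{equation}
\label{eq:robust}
\|\sigma^*-\rho\|_2\le4\max\{\eta,\ \tau_r(\rho)/\sqrt r\}.
\end{equation}
\end{corollary}

Proof: Let $X\in\K_r$ and $T=\|w\|\Tr(|w|\,|X|)$. Splitting $w$ and $X$ into positive and negative parts shows that $\|w\|\,|(w,X)|\le T$. Also $\Tr(w^2B_X)\le\sqrt r\,T$. So if $T\le6\nu\sqrt r/n$, then $w$ is $6\nu$-incoherent relative to $X$, with $F_{w,X}=0$.

The bound $\|w\|^2\le\nu/n$ implies $T\le3\nu\sqrt r/n$, so (\ref{eq:part}) gives $\gamma_{6\nu}(X)\ge1/2$. Under (\ref{eq:mean}), the mean of $T$ for the probability measure with density $n^2(w,X)^2$ is at most $3\nu\sqrt r/n$. Markov's inequality again gives $\gamma_{6\nu}(X)\ge1/2$. Proposition~\ref{prop:uniform} with $\delta=1/4$ now shows that $\|\A(X)\|_2^2\ge1/4$ on $\K_r$, with the stated probability. This proves the first claim.

For the second, let $Y=\sigma^*-\rho$, and let $P$ project onto $r$ leading eigenvectors of $\rho$. Then $h_P(Y)\le\|\sigma^*\|_1+h_P(-\rho)\le2\tau_r(\rho)$. If $\|Y\|_2>4\tau_r(\rho)/\sqrt r$, then $Y/\|Y\|_2\in\K_r$ by (\ref{eq:cone}), and so $\|Y\|_2\le2\|\A(Y)\|_2\le4\eta$. \qed

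\medskip
For $\nu$ at most polynomial in $n$, this requires $O(\nu rn\log^2n)$ settings. It contains Theorem 5 of Ref.~\cite{source}, with $\log^2n$ in place of $\log^6n$. Theorem 2 of Ref.~\cite{source} allows $\|w\|^2>\nu/n$ on an exceptional set of probability $1/(16\sqrt r\,n^2m)$, and its proof uses $\|w\|_2\le1$ on that set.\footnote{Some such bound is needed there, as otherwise the frame could vanish outside the exceptional set.} In that situation (\ref{eq:part}) holds even for an exceptional probability of $1/(2n^2)$, and the conclusion improves from one fixed state to all states.

The two logarithms in Theorem~\ref{thm:main}(a) are needed. Take the normalized Pauli basis with $n=4^k$ and $r=\sqrt n$. By the proof above, $\Gamma_6(\rho)=1$ for all states of rank $r$. B{\l}asiok \emph{et al.}\ \cite[Theorem 3.1]{BLLMR} prove the following for a small absolute constant $c>0$. If each row of the $n\times n$ Walsh--Hadamard matrix is kept independently with a probability $p\le c(r/n)\log^2n$, then with probability $1-o(1)$ a nonzero real $r$-sparse vector is orthogonal to all the kept rows.

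These rows are the diagonals of the diagonal Pauli matrices, and all other Pauli matrices have zero diagonal. Let $m=\lfloor(c/2)rn\log^2n\rfloor$. A sample whose size is Poisson with mean $2m$ has at least $m$ members with probability $1-o(1)$, and it contains each Pauli matrix independently with probability at most $2m/n^2$. So with probability $1-o(1)$ the kernel of $\A$ contains a diagonal $X\ne0$ of rank at most $r$. Choose its sign so that $\Tr X\le0$. Then $s(\rho)=0$ for every state of rank $r$ whose support contains that of $X$.

\subsection{Two-outcome measurements after a unitary 3-design}

Let $\Pi\ne0,\id$ be a projector, of rank $pn$. Let $U$ be drawn from a unitary $3$-design, which means that $\EE\,U^{\otimes3}\otimes\bar U^{\otimes3}$ has its Haar value. The multi-qubit Clifford group is an example \cite{Webb,Zhu}. One may thus think of applying a random Clifford circuit and recording whether a prescribed number of qubits all show zero. Define
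\begin{equation}
O=\frac{\Pi-p\id}{\sqrt{np(1-p)}},\qquad O_\pm=\sqrt{1-n^{-2}}\,O\pm n^{-3/2}\id,\qquad w=UO_\pm U^\dagger,
\end{equation}
with an independent fair sign. For a state $\rho$, the value $(w,\rho)$ is a known affine function of the outcome probability $\Tr(\rho\,U\Pi U^\dagger)$.

\begin{corollary}[Projectors of arbitrary rank]
\label{cor:design}
The observable $w$ is a tight frame and satisfies (\ref{eq:mean}) with an absolute constant $\nu$. Hence $O(rn\log^2n)$ settings give the universal guarantee (\ref{eq:robust}), whatever the rank of $\Pi$.
\end{corollary}

Proof: Let $\|X\|_2=1$, and let $X_0$ be the traceless part of $X$. The first formula in (\ref{eq:haar}) of the appendix gives $n^2\EE(w,X)^2=\|X_0\|_2^2+(\Tr X)^2/n=1$, so $w$ is a tight frame.

From $\|\Pi-p\id\|\le1$ and $\|\Pi-p\id\|_1=2np(1-p)$ we get $\|O\|\,\|O\|_1\le2$. As $\|O\|\ge n^{-1/2}$ and $\|O\|_1\ge1$, this implies $\|O_\pm\|\,\|O_\pm\|_1\le8$. Fix the sign and a unit vector $\psi$. The product $(w,X)^2\langle\psi,|w|\psi\rangle$ has degree at most three in $U$ and in $\bar U$, with equal degrees in each term. Its mean can therefore be computed for Haar-distributed $U$. For that distribution, the Cauchy--Schwarz inequality, (\ref{eq:haar}), (\ref{eq:haar2}) and $n^{-3/2}|\Tr X|\le1/n$ give
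\[
\EE\,(w,X)^2\langle\psi,|w|\psi\rangle\le\bigl(\EE(w,X)^4\bigr)^{1/2}\bigl(\EE\langle\psi,|w|\psi\rangle^2\bigr)^{1/2}\le\frac{C}{n^2}\,\frac{\|O_\pm\|_1}{n}.
\]
Multiplying by $n^2\|O_\pm\|$ proves (\ref{eq:mean}). \qed

\medskip
For $p\le1/2$ the operator-norm parameter $n\|w\|^2$ is of order $1/p$. For a projector of rank $\sqrt n$, the bounds of Refs.~\cite{source,Liu} thus ask for $rn^{3/2}\log^6n$ settings, and the rank-one results of Refs.~\cite{KZG,Gilles} do not apply. For rank one, the worst-case bound $O(r^3n\log n)$ of those references is the better one only while $r^2\lesssim\log n$.

\subsection{Product measurements}

Let $v$ be a fixed tight frame in dimension $d\ge2$, and let $w=v_1\otimes\dots\otimes v_k$ be a product of independent copies, with $n=d^k$. The second moments of $v$ are those of a uniformly chosen element of an orthonormal basis of $\HH_d$. It follows that $\EE\,v^2=\id/d$ and that $w$ is a tight frame. Ohliger \emph{et al.}\ observed that their sufficient condition fails for such frames unless $\sqrt d\,v$ is unitary. Theorem~\ref{thm:main}(b) shows that stable reconstruction itself then fails.

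\begin{corollary}[Dichotomy for product frames]
If $d\,v^2=\id$ almost surely, then $O(rn\log^2n)$ settings give (\ref{eq:robust}). Otherwise there is a $c>0$, depending only on $v$, and for each $k$ a pure product state $\rho$ such that
\[
\EE\sqrt{s(\rho)}\le Cn^{-c/4}\qquad\text{for all }m\le n^{1+c/2}.
\]
\end{corollary}

Proof: In the first case $\|w\|^2=1/n$, and Corollary~\ref{cor:fourier} applies. In the second there is a unit vector $\psi_0$ for which $\chi=d\|v\psi_0\|_2^2$ is not almost surely equal to one, as one sees by testing a countable dense set of vectors. Since $\EE\chi=1$, strict concavity gives $\EE\sqrt\chi=d^{-c}$ with $c>0$. Put $\psi=\psi_0^{\otimes k}$, $\rho=\ket\psi\bra\psi$ and $Y=n\|w\psi\|_2^2$. By independence, $\EE\sqrt Y=n^{-c}$.

For a unit vector $\phi\perp\psi$, the matrix $X_\phi=(\ket\phi\bra\psi+\ket\psi\bra\phi)/\sqrt2$ lies in $\D(\rho)$, and $B_{X_\phi}\ge\rho/\sqrt2$. So $\nu$-incoherence relative to $X_\phi$ forces $Y\le\sqrt2\,\nu$. Let $\phi$ run through an orthonormal basis of $\psi^\perp$, viewed as a real space of dimension $2(n-1)$. The average of $n^2(w,X_\phi)^2=2n^2(\operatorname{Re}\bra\phi w\ket\psi)^2$ over this basis is at most $nY/(n-1)\le2Y$. Therefore
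\[
\Gamma_\nu(\rho)\le2\,\EE\bigl[Y\,\id\{Y\le\sqrt2\,\nu\}\bigr]\le3\sqrt\nu\;n^{-c}.
\]
Apply Theorem~\ref{thm:main}(b) with $r=1$ and $\nu=n^c$. \qed

\section{Summary}

One quantity, the incoherent weight, governs stable compressed sensing with an arbitrary tight frame.
\begin{itemize}
\item A constant incoherent weight gives universal stable reconstruction from $O(\nu rn\log^2n)$ settings. This weakens the Fourier-type hypothesis of Ref.~\cite{source} and attains the best possible power of the logarithm.
\item A small incoherent weight rules out stable reconstruction from $m\ll\nu rn$ settings. The efficient and stable frames are thereby characterized, and they are automatically universal.
\item The criterion can be evaluated in both directions, as the results on $3$-designs and product frames show.
\item We have not treated generalized tight frames, in which one setting returns many numbers. We also do not know whether both logarithms are needed in Corollary~\ref{cor:transfer}.
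\end{itemize}

\section*{Appendix}

\subsection*{Moments of the Haar measure}

Let $U$ be Haar distributed, and let $O,X_0\in\HH_n$ be traceless with $\|O\|_2=1$ and $\|X_0\|_2\le1$. Then
\begin{equation}
\label{eq:haar}
\EE\,(UOU^\dagger,X_0)^2=\frac{\|X_0\|_2^2}{n^2-1},\qquad\EE\,(UOU^\dagger,X_0)^4\le\frac{C}{n^4}.
\end{equation}
The first formula holds because conjugation acts irreducibly on the traceless Hermitian matrices. The second is trivial for $n\le3$. For $n\ge4$, the Weingarten formula \cite{CS} expresses the fourth moment as
\[
\sum_{\pi,\pi'\in S_4}\mathrm{Wg}(\pi^{-1}\pi',n)\,\Tr_\pi(O)\,\Tr_{\pi'}(X_0),\qquad|\mathrm{Wg}(\cdot,n)|\le Cn^{-4}.
\]
Here $\Tr_\pi(O)$ is the product of $\Tr O^\ell$ over the cycle lengths $\ell$ of $\pi$. Each such factor, for $O$ and for $X_0$, vanishes when $\ell=1$ and has modulus at most one when $\ell\ge2$. The bound follows.

Finally, for a unit vector $\psi$, the mean of $(U\ket\psi\bra\psi U^\dagger)^{\otimes2}$ is the normalized projector onto the symmetric subspace. For $A\ge0$ this gives
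\begin{equation}
\label{eq:haar2}
\EE\,\bra\psi UAU^\dagger\ket\psi^2=\frac{(\Tr A)^2+\Tr A^2}{n(n+1)}\le\frac{2\|A\|_1^2}{n^2}.
\end{equation}

\end{document}
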